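# Weak-to-Strong Scaling Laws Beyond Ridge Regression: Minimax Students from Non-Convex Interpolating Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student trained on the labels of an overfitted teacher can follow a better scaling law than that teacher. In random feature ridge regression, the student can even be minimax optimal while the teacher's error stays constant. We show that this phenomenon requires neither linearity nor convexity of the teacher's training. With Gaussian features, we let the teacher be regularized by an arbitrary subadditive, $q$-homogeneous cost. This covers every norm ($q=1$) and weight decay in homogeneous networks of depth $L$ ($q=2/L$). Our main technical result bounds the teacher's error in any fixed direction of small cost, at a scale far below its total error. If the unit ball of the cost has metric entropy of order $x^{-2/\alpha}$, with $\alpha>1$, we deduce the following. The interpolating teacher has error of constant order, while least squares on its labels has error
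$$O\big(n^{-\min\{\alpha/(1+\alpha),\ q\alpha/2\}}\big).$$
The student is therefore minimax optimal whenever $q(1+\alpha)\ge2$. This threshold is sharp: below it, we construct teachers from which no student can obtain an exponent better than $q\alpha/2$.

## 1 Introduction

Labels produced by one model are now a routine source of training data for the next. Burns et al. (2023) observed that the second model can surpass the first, and called this weak-to-strong generalization (W2SG). D. Wu, Chen, Misiakiewicz and Mondelli (2026) showed that the gain can reach the exponent of the scaling law. In their analysis of random feature ridge regression, a teacher whose error does not decay at all can train a minimax optimal student.

That analysis uses the closed formula for a ridge teacher, which is linear in the labels. A teacher that learns its features has no such formula. It selects features according to the noise it must fit, often by solving a non-convex problem, and its mistakes could lie in the very directions that the student learns. This raises the question of *which overfitted teachers retain enough information to train an optimal student*.

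We study this question for all teachers regularized by a subadditive homogeneous cost, under Gaussian features. Our contributions are as follows.

- We prove a dimension-free bound on the *directional error* of any approximate minimizer, convex or not (Theorem 1).
- We deduce that a least squares student obeys the classical bound for learning from *true labels*, with the teacher's error added to the noise level. There is one further term, governed by the ratio of the target's cost to the teacher's cost (Theorem 2).
- We obtain *scaling laws* under a capacity condition (Theorems 3 and 4), and show that the student's exponent is the best possible under that condition (Theorem 5).

These results show that *(i)* overfitting can be fully undone, at the level of rates, for every norm satisfying the capacity condition; *(ii)* the same holds for non-convex costs when $q(1+\alpha)\ge2$, which includes diagonal networks of every depth on power-law data; and *(iii)* below this threshold a teacher can erase part of the signal permanently.

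## 2 Related work

**Weak-to-strong generalization.** The closest work is D. Wu et al. (2026), discussed above. Ildiz et al. (2025) found no improvement of the exponent in ridgeless linear regression. Polynomial improvements have been obtained for early-stopped students of random feature teachers (Medvedev et al., 2025; Oliveira and Paquette, 2026) and for linear regression trained by SGD (W. Wu et al., 2026). In all of these works the teacher is linear in its labels. To our knowledge, ours is the first W2SG scaling law for a general norm, and the first for a non-convex cost.

**Interpolation in general norms.** Koehler et al. (2021), Chinot et al. (2022), Kur and Pathak (2026), and Barzilai and Shamir (2026) study the total error of minimum-norm interpolators. Our estimate of the total error, Theorem 3, uses standard arguments of this kind. Its non-convex step is a successive approximation familiar from quasi-normed spaces (Gordon and Kalton, 1994). For W2SG we must also locate the error, which is the role of Theorem 1.

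**Gaussian methods.** The distribution of convex estimators is usually studied through the convex Gaussian min-max theorem (Thrampoulidis et al., 2015; Celentano et al., 2023). We use a different idea: the near-maximizers of a Gaussian process form a small set, since otherwise a slight resampling would increase the maximum. This idea appears in work on multiple peaks (Chatterjee, 2014; Ding, Eldan and Zhai, 2015). We combine it with the rotation argument of Maurey and Pisier (Pisier, 1986). The new step is to reduce the directional error of a teacher to a statement of this type.

## 3 Setting

**Data.** As in D. Wu et al. (2026), a predictor is identified with its coefficients $\beta$ in an orthonormal basis, so its output is $\langle\beta,g\rangle$ for an isotropic feature vector $g$. We assume $g\sim\mathcal N(0,I_d)$. This is exact, after whitening, for predictors that are linear in Gaussian inputs. For other predictors it is the usual Gaussian surrogate, a special case of the concentration assumption in that paper.

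The teacher observes $n\ge3$ samples,
$$y=G\beta_*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\tau^2I_n),\qquad\tau>0,$$
where $G\in\mathbb R^{n\times d}$ is a standard Gaussian matrix independent of $\varepsilon$. The dimension $d\ge n$ is finite, and no constant depends on it. The excess test error is $\mathcal R(\beta)=\|\beta-\beta_*\|^2$, where $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Cost).** For $q\in(0,1]$, a *$q$-cost* is a function $\Omega:\mathbb R^d\to[0,\infty)$ such that, for all $a\in\mathbb R$ and all $\beta,\beta'$,
$$\Omega(a\beta)=|a|^q\,\Omega(\beta),\qquad \Omega(\beta+\beta')\le\Omega(\beta)+\Omega(\beta').$$

Every norm is a $1$-cost. The least squared weight norm needed to represent a predictor by a bias-free ReLU or linear network of depth $L\ge2$ and unrestricted width is a $(2/L)$-cost. Indeed, rescaling all layers gives homogeneity, and placing two networks side by side gives subadditivity. For $q<1$, the sublevel sets need not be convex.

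**Teacher.** For $\lambda\ge0$, let
$$J(\beta)=\Omega(\beta)+\frac{\|y-G\beta\|^2}{2\lambda}.$$
We set $0/0=0$ and $x/0=\infty$ for $x>0$, so $\lambda=0$ means interpolation. Fix $B>0$ with $\Omega(\beta_*)\le B$. The teacher is any estimator $\beta_{\mathsf t}$ satisfying
$$J(\beta_{\mathsf t})\le\inf J+B.\tag{1}$$
In particular, it may be an exact minimizer. We write $\Delta=\beta_{\mathsf t}-\beta_*$.

**Student.** The student draws $m$ fresh inputs, collected in $G_{\mathsf s}\in\mathbb R^{m\times d}$, and sees only the labels $G_{\mathsf s}\beta_{\mathsf t}$. It returns
$$\beta_{\mathsf s}\in\operatorname*{arg\,min}_{\beta\in\mathcal F}\|G_{\mathsf s}(\beta-\beta_{\mathsf t})\|^2,\tag{2}$$
where $\mathcal F$ is any compact set with $\beta_*\in\mathcal F\subseteq\{\Omega\le B\}$. We write $H_{\mathcal F}(x)$ for the logarithm of the least size of a Euclidean $x$-net of $\mathcal F$ contained in $\mathcal F$.

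## 4 Dimension-free bounds on the test error

Fix $K\ge1$. For deterministic $\sigma,V>0$, define the event
$$\mathcal E(\sigma,V)=\Big\{\|\Delta\|\le\sigma,\quad\|G\Delta\|\le\sigma\sqrt n,\quad\Omega(\beta_{\mathsf t})\ge V,\quad J(\beta_{\mathsf t})\le n^KV\Big\}.$$
Thus $\sigma$ bounds the teacher's error from above and $V$ bounds its cost from below. The last condition only limits the size of a union bound. We verify this event in Section 5. Set
$$\bar\sigma=\sigma+\tau,\qquad\theta=\frac{\sigma^2}{V}+\frac\lambda n.$$

### 4.1 Directional error of the teacher

**Theorem 1.** There is a constant $C_1$, depending only on $q$ and $K$, such that the following holds for every $q$-cost. Let $u$ be a deterministic unit vector, let $s\ge\log n$, and let $t>0$ satisfy
$$t^2\ge C_1\Big[\frac{\bar\sigma^2s}{n}+\theta\big(B+\Omega(tu)\big)\Big].\tag{3}$$
Then
$$\mathbb P\big(\mathcal E(\sigma,V)\ \text{and}\ |\langle\Delta,u\rangle|>t\big)\le e^{-s}.$$

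The first term in (3) is the squared fluctuation of an average of $n$ labels with noise level $\bar\sigma$. The second is small when the target and the direction $u$ are much cheaper than the teacher. Since fitting noise is expensive, overfitting itself makes $\sigma^2/V$ small.

The proof (Appendix A) has two stages. *(i)* After a rotation of the samples, $\langle\Delta,u\rangle$ is determined by a single equation. Because $u$ is cheap, the rest of $\Delta$ nearly solves the problem with that equation removed. *(ii)* No near-solution of the reduced problem can correlate strongly with the removed row. Otherwise, mixing a little of that row into the data would let us shrink the solution and lower the optimal value, although the mixing leaves the law of the data unchanged.

### 4.2 Test error of the student

Let $\ell=1$ if $q<1$, and $\ell=\log n$ if $q=1$.

**Theorem 2.** For every $D>0$ there are $c,C>0$, depending only on $q,K,D$, such that the following holds. If $0<\delta\le c\bar\sigma$ and
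$$\delta^2\ \ge\ \frac{\bar\sigma}{\sqrt{n\wedge m}}\int_0^\delta\sqrt{H_{\mathcal F}(x)+\log n}\;dx\ +\ \ell\,\theta B,\tag{4}$$
then
$$\mathbb P\big(\mathcal E(\sigma,V)\ \text{and}\ \mathcal R(\beta_{\mathsf s})>C\delta^2\big)\le n^{-D}.$$

The proof is in Appendix B.

**Discussion.** Without its last term, (4) is the classical entropy condition for least squares on $n\wedge m$ true labels with noise level $\bar\sigma$ (van de Geer, 2000). The teacher's error is a fixed function that persists however many labels it provides, yet it enters the bound as independent noise would. For an interpolating teacher, the remaining term is $\ell\sigma^2B/V$. Theorem 5 shows that a term of order $\sigma^2B/V$ is unavoidable.

## 5 Scaling laws for the test error

We now take $B=1$, $m\ge n$, and $\mathcal F=\mathcal K:=\{\Omega\le1\}$. The student thus uses the same cost as the teacher, as a constraint. The target is any element of $\mathcal K$.

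**Assumption 1 (Capacity).** For some $\alpha>1$ and $c_0,C_0>0$,
$$H_{\mathcal K}(x)\le C_0x^{-2/\alpha}\quad(x>0),\qquad H_{\mathcal K}(x)\ge c_0x^{-2/\alpha}\quad(n^{-\alpha}\le x\le c_0).$$

For a kernel norm, this follows from the usual capacity condition that the eigenvalues are $k^{-\alpha}$, provided $d$ is large enough.

Both $d$ and $\Omega$ may depend on $n$. From now on, constants depend only on $q,\alpha,\tau,c_0,C_0,D$, and $n$ is larger than such a constant. Define
$$\gamma=\min\Big\{\frac{\alpha}{1+\alpha},\ \frac{q\alpha}{2}\Big\}.$$

**Teacher scaling laws.** With little or no regularization, the teacher's error does not decay.

**Theorem 3.** Under Assumption 1 there is $c_1\in(0,1)$ such that, for $0\le\lambda\le c_1n^{1-q\alpha/2}$, with probability at least $1-n^{-D}$,
$$\mathcal R(\beta_{\mathsf t})=\Theta(1),\qquad\Omega(\beta_{\mathsf t})=\Theta(n^{q\alpha/2}).$$

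**Student scaling laws.** The student of the same teacher has polynomially small error.

**Theorem 4.** Under Assumption 1, for $0\le\lambda\le c_1n^{1-q\alpha/2}$, with probability at least $1-n^{-D}$,
$$\mathcal R(\beta_{\mathsf s})\le Cn^{-\gamma}.$$
For each $\lambda$ in the larger range $0\le\lambda\le n^{1-\gamma}$, the same holds with $C\ell\,n^{-\gamma}$ on the right.

Theorems 3 and 4 are proved in Appendix D.

**Optimal and minimax rates.** Both terms in the definition of $\gamma$ are necessary.

**Theorem 5.**

1. Under Assumption 1, for every estimator $\hat\beta$ based on $(G,y)$, there is $\beta_*\in\mathcal K$ such that $\mathcal R(\hat\beta)\ge cn^{-\alpha/(1+\alpha)}$ with probability at least $1/3$.
2. Suppose $\alpha>1$ and $q(1+\alpha)<2$. For every large $n$ there is a $q$-cost, satisfying Assumption 1 with constants independent of $n$, with the following property. Let $\beta_{\mathsf t}$ be an exact minimum-cost interpolator. For every possibly randomized function $\hat\beta$ of $\beta_{\mathsf t}$, there is $\beta_*\in\mathcal K$ such that $\mathcal R(\hat\beta)\ge cn^{-q\alpha/2}$ with probability at least $1/3$.

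Part 1 is the classical entropy lower bound (Yang and Barron, 1999). Part 2 covers any algorithm, any number of teacher labels, and any chain of successive students. The proof is in Appendix E.

### 5.1 Weak-to-strong generalization

Combining Theorems 3–5 answers the question of the introduction.

**Corollary 1.** Under Assumption 1, the student of an interpolating teacher always improves its scaling law, from exponent $0$ to exponent at least $\gamma>0$. If $q(1+\alpha)\ge2$, the student attains the minimax rate over $\mathcal K$ up to a constant factor. This includes every norm. If $q(1+\alpha)<2$, there are costs for which no student attains the minimax rate.

**Examples.** In each example below, $\mathcal K$ is the projection of a compact subset of $\ell_2$ onto its first $d$ coordinates. We take $d$ large enough that the projection moves each point by at most $n^{-\alpha}$. Entropy numbers of order $j^{-\alpha/2}$ for the original set then imply Assumption 1. All three examples satisfy $q(1+\alpha)>2$.

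*(a) Kernels.* Take $\Omega(\beta)=(\sum_kk^\alpha\beta_k^2)^{1/2}$. The student's exponent is $\alpha/(1+\alpha)$, which agrees with the optimal exponent in D. Wu et al. (2026) at source exponent $r=1/2$.

*(b) Deep diagonal networks.* Let the input $x$ have independent Gaussian coordinates with variances $k^{-\alpha_0}$, where $\alpha_0>0$. Consider the predictor $\langle w_1\odot\cdots\odot w_L,x\rangle$, with $L\ge2$ and weight decay $L^{-1}\sum_l\|w_l\|^2$. By the AM–GM inequality,
$$\Omega(\beta)=\sum_k\big|k^{\alpha_0/2}\beta_k\big|^{2/L}.$$
The unit ball has entropy numbers of order $j^{-\alpha_0/2+1/2-1/q}$, where $q=2/L$ (Kühn, 2005). Hence $\alpha=\alpha_0+L-1$. At every depth, the interpolating teacher has constant error and its student attains the minimax rate
$$n^{-(\alpha_0+L-1)/(\alpha_0+L)}.$$
The Gaussian model is exact here, and the teacher's problem is non-convex in $\beta$ for $L\ge3$.

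*(c) Two-layer ReLU networks.* Weight decay on both layers leads to a variation norm. Its unit ball is the closed symmetric convex hull of the neurons $(\langle w,x\rangle+b)_+$ with $\|w\|=1$ and $|b|\le2$. In $L^2$ of the unit ball of $\mathbb R^{d_0}$, with $d_0\ge2$, this set has entropy numbers of order $j^{-1/2-3/(2d_0)}$ (Siegel and Xu, 2024). In the Gaussian surrogate, the interpolating teacher therefore has constant error, and its student attains the minimax rate $n^{-(d_0+3)/(2d_0+3)}$.

**Discussion.** The second term in $\gamma$ has a simple heuristic reading. A teacher can ignore a component of the target of size $h$ and fit it as additional noise. This multiplies the cost $V$ of fitting the noise by about $1+h^2$, and saves the cost $B$ of representing the component. The trade is profitable when $h^2\lesssim B/V$. Theorem 5 exhibits this loss, and Theorem 2 shows that, up to the factor $\ell$, there is no larger one.

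## 6 Conclusion

The improvement of scaling laws through W2SG extends from ridge regression to every subadditive homogeneous cost satisfying a capacity condition. Such a cost guarantees a minimax student when $q(1+\alpha)\ge2$, and the guarantee fails below that threshold.

Our proof uses the rotation invariance of Gaussian features, so it does not cover the full concentration assumption of D. Wu et al. (2026). We also do not treat their finite-width, bias-dominated regime. Finally, the results concern approximate global minimizers and say nothing about whether gradient descent finds them. Extensions to non-Gaussian features and to training dynamics are left open.

## Notation and standard facts

Unnumbered constants $c,C$ may change from line to line. Every $q$-cost is continuous, since $|\Omega(v)-\Omega(v')|\le\sum_i|v_i-v_i'|^q\,\Omega(e_i)$.

Let $Z$ be a standard Gaussian vector. For a subset $A$ of the Euclidean unit ball, write $w(A)=\mathbb E\sup_{v\in A}\langle Z,v\rangle$. For $s\ge1$, each of the following holds with probability at least $1-e^{-s}$:
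$$\sup_{v\in A}\langle Z,v\rangle\le w(A)+\sqrt{2s},\tag{G1}$$
$$\sup_{v\in A}\big|\|Gv\|-\sqrt n\|v\|\big|\le C\big(w(A)+\sqrt s\big),\tag{G2}$$
$$\min_{\|a\|=1}\ \sup_{v\in A}\langle a,Gv\rangle\ge w(A)-\sqrt n-1-\sqrt{2s}.\tag{G3}$$
These are Gaussian concentration, the matrix deviation inequality (Vershynin, 2018, Section 9.1), and the min-max inequality of Gordon (1985) combined with concentration. None requires convexity.

We also use the Sudakov and Dudley bounds
$$c\sup_{x>0}x\sqrt{H_A(x)}\le w(A)\le C\int_0^2\sqrt{H_A(x)}\,dx.$$

## A Proof of Theorem 1: Directional error of the teacher

**Lemma 1 (Maurey–Pisier).** Let $z,z'$ be independent standard Gaussian vectors and set $z_\eta=z\cos\eta+z'\sin\eta$. If $f$ is $\sigma$-Lipschitz, then
$$\mathbb P\big(f(z_\eta)-f(z)>\sigma|\eta|\sqrt{2s}\big)\le e^{-s}.$$

*Proof.* By mollification we may assume that $f$ is smooth. Then
$$f(z_\eta)-f(z)=\int_0^\eta\langle\nabla f(z_a),\dot z_a\rangle\,da.$$
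For each $a$, the vector $\dot z_a$ is standard Gaussian and independent of $z_a$. Jensen's inequality therefore gives $\mathbb Ee^{\mu(f(z_\eta)-f(z))}\le e^{\mu^2\eta^2\sigma^2/2}$ for all $\mu$. Chernoff's bound finishes the proof. ∎

**Step 0: Reductions.** Condition (3) remains true when $t$ increases, since $q\le1$. It forces $t\ge\sigma/\sqrt n$, and the claim is trivial for $t\ge\sigma$. There are at most $n\le e^s$ dyadic scales in between. It therefore suffices to prove, for $t<\sigma$ satisfying (3), that
$$\mathcal A=\mathcal E(\sigma,V)\cap\{t<|\langle\Delta,u\rangle|\le2t\}$$
has probability at most $e^{-2s}$.

Put
$$\kappa=C_1^{-1/2},\qquad\eta=\kappa t/\sigma\le\kappa,\qquad X=B+\Omega(tu).$$
We will take $\kappa$ small in terms of $q$ and $K$. The constants $C$ in this proof do not depend on $\kappa$. By (3),
$$\bar\sigma\sqrt s\le\kappa t\sqrt n,\qquad X\le\eta^2V,\qquad\lambda X\le\kappa^2nt^2,\qquad\eta^2\ge\frac1n,\qquad s\le\kappa^2n.\tag{5}$$

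Define the objective for fitting pure noise,
$$J_0(v)=\Omega(v)+\frac{\|\varepsilon-Gv\|^2}{2\lambda}.$$
Since $|\Omega(\beta_*+v)-\Omega(v)|\le B$, condition (1) implies
$$J_0(\Delta)\le J(\beta_{\mathsf t})+B\le\inf J_0+3B.\tag{6}$$

**Step 1: Rotating the samples.** Choose an orthogonal matrix $O$, as a function of $(Gu,\varepsilon)$, such that
$$OGu=(\chi,0,0),\qquad O\varepsilon=(\varepsilon_1,r,0),\qquad\chi,r>0.$$
The blocks have sizes $1$, $1$ and $n-2$. Here $\chi=\|Gu\|$ and $\varepsilon_1\sim\mathcal N(0,\tau^2)$.

The restriction of $G$ to $u^\perp$ is independent of $(Gu,\varepsilon)$. Hence
$$OGv=\big(\langle z',v\rangle,\ \langle z,v\rangle,\ Wv\big)\qquad(v\perp u),$$
where $z'$, $z$ and the rows of $W$ are independent standard Gaussian vectors in $u^\perp$. They are independent of $(\chi,\varepsilon_1,r)$.

**Step 2: Removing the first equation.** Let $\mathcal D=\{v\perp u:\|v\|\le\sigma\}$, and define
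$$F(v,p)=\Omega(v)+\frac{(r-p)^2+\|Wv\|^2}{2\lambda},\qquad F_*=\min_{v\in\mathcal D}F\big(v,\langle z,v\rangle\big).$$
The minimum, possibly infinite, is attained by lower semicontinuity. Choose a minimizer $v_0$ as a measurable function of $(r,z,W)$, so that $v_0$ is independent of $z'$.

Using $s\le\kappa^2n$, with probability at least $1-e^{-2s}/2$ we have
$$\chi\ge\sqrt n/2,\qquad|\varepsilon_1|+|\langle z',v_0\rangle|\le C\bar\sigma\sqrt s\le C\kappa t\sqrt n.\tag{7}$$
On this event, $a_0=(\varepsilon_1-\langle z',v_0\rangle)/\chi$ satisfies $|a_0|\le t$. The vector $v_0+a_0u$ has zero residual in the first equation. Therefore
$$\inf J_0\le F_*+\Omega(tu).\tag{8}$$

Now suppose that $\mathcal A$ and (7) hold. Write $\Delta=v+au$, where $v\in\mathcal D$ and $t<|a|\le2t$. Set
$$p=\langle z,v\rangle,\qquad e=\varepsilon_1-\chi a-\langle z',v\rangle.$$
Subadditivity, (6) and (8) give
$$F(v,p)+\frac{e^2}{2\lambda}\le J_0(\Delta)+2\Omega(tu)\le F_*+3X.$$
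The middle expression is at most $n^KV+2X\le2n^KV$. Also $F_*\le F(v,p)$. With (5), we obtain
$$F_*\le2n^KV,\qquad F(v,p)\le F_*+3\eta^2V,\qquad|e|\le\sqrt6\,\kappa t\sqrt n.\tag{9}$$
When $\lambda=0$, finiteness forces $e=0$, so the last bound still holds.

We need two more facts:
$$\Omega(v)\ge V/2,\qquad0<p\le\sigma\sqrt n.\tag{10}$$
The first follows from $\Omega(v)\ge\Omega(\beta_{\mathsf t})-B-2\Omega(tu)\ge V-2\eta^2V$. The upper bound on $p$ holds because $p$ is a coordinate of $OG\Delta$. If $p\le0$, then
$$F(0,0)\le F(v,p)-\Omega(v)\le F_*+3\eta^2V-V/2<F_*,$$
which contradicts the definition of $F_*$.

**Step 3: Resampling the second equation.** Let
$$\mathcal M=\{iV/n:\ i\in\mathbb Z,\ -1\le i\le2n^{K+1}\}.$$
For $M\in\mathcal M$ and $\xi\in u^\perp$, define
$$f_M(\xi)=\sup\big\{(\langle\xi,v'\rangle-p')_+:\ v'\in\mathcal D,\ p'\ge0,\ F(v',p')\le M\big\},$$
with value $0$ if the index set is empty.

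Each $f_M$ is $\sigma$-Lipschitz and is determined by $(r,W)$. Apply Lemma 1 conditionally on $(r,W)$ and take a union bound, using $s\ge\log n$. With probability at least $1-e^{-2s}/2$,
$$f_M(z_{\pm\eta})\le f_M(z)+C\sigma\eta\sqrt s\qquad\text{for all }M\in\mathcal M\text{ and both signs}.\tag{11}$$

Suppose that $\mathcal A$, (7) and (11) all hold. By (9), we can choose $M\in\mathcal M$ with $F_*-V/n\le M<F_*$.

First, $f_M(z)=0$. Otherwise some admissible pair satisfies $\langle z,v'\rangle>p'\ge0$. Shrinking $v'$ to $v''=p'v'/\langle z,v'\rangle\in\mathcal D$ would give
$$F\big(v'',\langle z,v''\rangle\big)=F(v'',p')\le F(v',p')\le M<F_*,$$
which is impossible.

Second, let $\nu=8\eta^2/q\le1/2$. Since $(1-\nu)^q\le1-q\nu$, the bounds (9), (10) and (5) give
$$F\big((1-\nu)v,p\big)\le F(v,p)-q\nu V/2\le F_*-\eta^2V\le M.$$
So the pair $((1-\nu)v,p)$ is admissible in the definition of $f_M$. Using (11) with the sign of $\langle z',v\rangle$, we find
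$$(1-\nu)\big(p\cos\eta+|\langle z',v\rangle|\sin\eta\big)-p\le C\sigma\eta\sqrt s.$$
Now $1-(1-\nu)\cos\eta\le C\eta^2$ and $(1-\nu)\sin\eta\ge\eta/4$. By (10) and (5),
$$|\langle z',v\rangle|\le C\big(\sigma\sqrt s+\eta\sigma\sqrt n\big)\le C\kappa t\sqrt n.\tag{12}$$

**Step 4: Conclusion.** By (7), (9) and (12),
$$|a|=\frac{|\varepsilon_1-\langle z',v\rangle-e|}{\chi}\le C\kappa t.$$
For small $\kappa$, this contradicts $|a|>t$. Thus $\mathcal A$ can occur only if (7) or (11) fails, and $\mathbb P(\mathcal A)\le e^{-2s}$. ∎

## B Proof of Theorem 2: Test error of the student

Write $H=H_{\mathcal F}$, $N=n\wedge m$, $b=\sqrt{\theta B}$ and $\delta_i=2^{-i}\delta$. Since $H$ is non-increasing, (4) gives
$$\sqrt{H(\delta)+\log n}\le\frac{\delta\sqrt N}{\bar\sigma},\qquad\sum_{i\ge0}\delta_i\sqrt{H(\delta_i)+\log n}\le\frac{2\delta^2\sqrt N}{\bar\sigma},\qquad\ell b^2\le\delta^2.\tag{13}$$
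Let $\pi_i\beta$ be a nearest point to $\beta$ in a fixed minimal $\delta_i$-net of $\mathcal F$.

### B.1 Uniform control of the teacher's error

Let $h\ne0$ be deterministic, with $\Omega(h)\le2B$, and let $s\ge\log n$. For $u=h/\|h\|$, condition (3) is satisfied by
$$t=C\Big[\bar\sigma\sqrt{s/n}+b+\big(b^2\|h\|^{-q}\big)^{1/(2-q)}\Big].$$
Put $\omega=(2-2q)/(2-q)\in[0,1)$. By Theorem 1, on $\mathcal E(\sigma,V)$ and outside an event of probability $e^{-s}$,
$$|\langle\Delta,h\rangle|\le C\Big[\|h\|\,\bar\sigma\sqrt{s/n}+\|h\|\,b+b^{2-\omega}\|h\|^\omega\Big].\tag{14}$$

Let $I=\lceil\log_2n\rceil$ and $s_i=2H(\delta_i)+(D+2)\log n$. Apply (14) with $s=s_0$ to all vectors $\pi_0\beta-\beta_*$. For $1\le i\le I$, apply it with $s=s_i$ to all vectors $\pi_i\beta-\pi_{i-1}\beta$. All these vectors have cost at most $2B$, and there are at most $e^{2H(\delta_i)}$ of them at level $i$. The total failure probability is at most $n^{-D-1}$.

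Decompose $\beta-\beta_*$ along this chain.

- The vector $\pi_0\beta-\beta_*$ has norm at most $\|\beta-\beta_*\|+\delta$. By (13), and since $b\le\delta$, it contributes at most $C\delta(\|\beta-\beta_*\|+\delta)$.
- The link at level $i\ge1$ has norm at most $3\delta_i$. The first two terms of (14) sum to at most $C\delta^2$. The third sums to at most $Cb^{2-\omega}\delta^\omega$ if $q<1$, and to at most $CIb^2$ if $q=1$. Both are at most $C\delta^2$.
- The remainder $\beta-\pi_I\beta$ contributes at most $\sigma\delta/n\le\delta^2$, by Cauchy–Schwarz and (13).

Consequently,
$$\langle\Delta,\beta-\beta_*\rangle\le C\delta\big(\|\beta-\beta_*\|+\delta\big)\qquad\text{for all }\beta\in\mathcal F.\tag{15}$$

### B.2 The student, conditioned on the teacher

This step uses only (15), the first two bounds in (13), and $\|\Delta\|\le\sigma$. Let
$$U=\Big\{\frac{\beta-\beta_*}{\|\beta-\beta_*\|}:\ \beta\in\mathcal F,\ \|\beta-\beta_*\|>\delta\Big\}.$$
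We may assume that $U$ is non-empty. By (15), $\sup_{u\in U}\langle\Delta,u\rangle\le C\delta$.

Chaining a standard Gaussian vector along the same nets gives
$$w(U)\le C\sqrt{H(\delta)+1}+\frac C\delta\sum_{i\ge1}\delta_i\sqrt{H(\delta_i)+1}\le\frac{C\delta\sqrt m}{\bar\sigma}.$$
Also $\sqrt{\log n}\le\delta\sqrt m/\bar\sigma$. Since $\delta\le c\bar\sigma$, (G2) shows that $\inf_{u\in U}\|G_{\mathsf s}u\|\ge\sqrt m/2$ with probability at least $1-n^{-D-2}$.

Conditionally on $\Delta$, we can write
$$G_{\mathsf s}^{\mathsf T}G_{\mathsf s}\Delta=\chi_m^2\Delta+\chi_m\|\Delta\|\,Z^\perp.$$
Here $\chi_m$ has the chi distribution with $m$ degrees of freedom, and $Z^\perp$ is an independent standard Gaussian vector in $\Delta^\perp$. By Jensen's inequality, $\mathbb E\sup_{u\in U}\langle Z^\perp,u\rangle\le w(U)$. Hence, outside an event of probability $2n^{-D-2}$,
$$\chi_m\le2\sqrt m,\qquad\sup_{u\in U}\langle Z^\perp,u\rangle\le C\delta\sqrt m/\bar\sigma.$$
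It follows that $\sup_{u\in U}\langle G_{\mathsf s}\Delta,G_{\mathsf s}u\rangle\le Cm\delta$.

Let $h=\beta_{\mathsf s}-\beta_*$. Comparing $\beta_{\mathsf s}$ with $\beta_*$ in (2) gives $\|G_{\mathsf s}h\|^2\le2\langle G_{\mathsf s}\Delta,G_{\mathsf s}h\rangle$. If $\|h\|>\delta$, then $h/\|h\|\in U$, so $m\|h\|^2/4\le Cm\delta\|h\|$. In either case, $\|h\|\le C\delta$. The failure probabilities sum to at most $n^{-D}$. ∎

## C Technical lemmas

Assumption 1 is in force. For real $j\ge1$, let
$$A_j=\{v:\ \|v\|\le1,\ \Omega(v)\le j^{q\alpha/2}\}.$$

**Lemma 2.** We have $w(A_j)\le C\sqrt j$. If $j\le n^{3/2}$, then $A_j$ contains at least $e^j$ points at mutual distances at least $c$, and $w(A_j)\ge c\sqrt j$.

*Proof.* Since $A_j\subseteq j^{\alpha/2}\mathcal K$, its entropy at scale $x$ is at most $Cjx^{-2/\alpha}$. Dudley's integral converges because $\alpha>1$, which gives the upper bound.

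Fix $a\le c_0$ with $c_0a^{-2/\alpha}\ge C_0+1$, and put $x=j^{-\alpha/2}$. For large $n$, we have $ax\ge n^{-\alpha}$. So $\mathcal K$ contains at least $e^{(C_0+1)j}$ points that are $ax$-separated. It is also covered by at most $e^{C_0j}$ balls of radius $x$, so one ball contains at least $e^j$ of these points.

Subtract one of the points in that ball from all of them, and multiply by $2^{-1/q}/x$. The resulting points lie in $A_j$ and are $2^{-1/q}a$-separated. Sudakov's inequality gives the last claim. ∎

With probability at least $1-e^{-cn}$, we have $\tau^2n/2\le\|\varepsilon\|^2\le2\tau^2n$. The vector $G^{\mathsf T}\varepsilon/\|\varepsilon\|$ is standard Gaussian. Thus (G1), (G2) and Lemma 2 show that, for each fixed $j$, outside a further event of probability $2e^{-j}$,
$$\sup_{v\in A_j}\big|\|Gv\|-\sqrt n\|v\|\big|\le C\sqrt j,\qquad\sup_{v\in A_j}\langle\varepsilon,Gv\rangle\le C\sqrt{nj}.\tag{16}$$

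**Lemma 3.** With probability at least $1-e^{-cn}$, every $x\in\mathbb R^n$ can be written as $x=Gv$ with
$$\Omega(v)\le C\big(n^{(\alpha-1)/2}\|x\|\big)^q.$$

*Proof.* By Lemma 2, choose $j=Cn$ with $w(A_j)\ge4\sqrt n$. By (G3) with $s=n/2$, and by (16), for every $x$ there is $v\in A_j$ with
$$\langle x,Gv\rangle\ge\sqrt n\|x\|,\qquad\|Gv\|\le C_2\sqrt n.$$
Put $v_1=\|x\|v/(C_2^2\sqrt n)$. Then
$$\|x-Gv_1\|^2\le(1-C_2^{-2})\|x\|^2,\qquad\Omega(v_1)\le C\big(n^{(\alpha-1)/2}\|x\|\big)^q.$$
Repeat this step on the residual. The norms and costs of the increments decay geometrically, so their sum converges and interpolates $x$. Subadditivity and continuity bound its cost. ∎

## D Decay rates under the capacity condition: Proofs of Theorems 3 and 4

Let $0\le\lambda\le n^{1-\gamma}$. We work on the event of Lemma 3 and on the events (16) for $O(\log n)$ deterministic values of $j$, all at least $cn^{1-\gamma}$. Their total failure probability is smaller than any power of $1/n$.

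### D.1 Scaling law of the teacher

**Upper bounds.** Lemma 3, applied to $\varepsilon$, gives an interpolator of $y$ with cost at most $Cn^{q\alpha/2}$. Hence
$$J(\beta_{\mathsf t})\le Cn^{q\alpha/2},\qquad\Omega(\Delta)\le Cn^{q\alpha/2}.\tag{17}$$
For $\lambda>0$, comparison with $\beta_*$ gives $\|\varepsilon-G\Delta\|^2\le\|\varepsilon\|^2+4\lambda$. For $\lambda=0$, the left side vanishes. In both cases,
$$\|G\Delta\|^2\le2\langle\varepsilon,G\Delta\rangle+4\lambda,\tag{18}$$
and so $\|G\Delta\|\le C\sqrt n$.

Take $j=cn$ with $c$ small, and suppose $\Delta\ne0$. If $\Delta/\|\Delta\|\in A_j$, then (16) gives $\|G\Delta\|\ge\sqrt n\|\Delta\|/2$. Otherwise $\|\Delta\|^q\le\Omega(\Delta)j^{-q\alpha/2}\le C$. Therefore
$$\hat\sigma:=\max\big\{\|\Delta\|,\ \|G\Delta\|/\sqrt n\big\}\le C_3.\tag{19}$$

**Lower bound on the cost.** Consider the dyadic values $\sigma=2^iC_4n^{-\gamma/2}\le2C_3$ with $i\ge1$, where $C_4$ is a large constant. Suppose $\sigma/2<\hat\sigma\le\sigma$, and put $j=c_2n\sigma^2$ with $c_2$ small.

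If $\Delta/\sigma\in A_j$, then (16) gives $\|G\Delta\|\ge\sigma\sqrt n/4$. By (18) and (16),
$$\frac{n\sigma^2}{16}\le C\sqrt{c_2}\,n\sigma^2+\frac{4n\sigma^2}{C_4^2}.$$
This is false if we first take $c_2$ small and then $C_4$ large. Hence
$$\Omega(\Delta)>\sigma^qj^{q\alpha/2}=:2V(\sigma),\qquad V(\sigma)=\tfrac12c_2^{q\alpha/2}\,n^{q\alpha/2}\sigma^{q(1+\alpha)}.$$
Since $\gamma\le\alpha/(1+\alpha)$, a large $C_4$ also ensures $V(\sigma)\ge1$. Thus $\Omega(\beta_{\mathsf t})\ge2V(\sigma)-1\ge V(\sigma)$. Together with (17), this proves, with $K=\alpha$,
$$\sigma/2<\hat\sigma\le\sigma\quad\Longrightarrow\quad\mathcal E\big(\sigma,V(\sigma)\big).\tag{20}$$

**Lower bound on the error.** Let $\lambda\le c_1n^{1-q\alpha/2}$. By (17), for small $c_1$,
$$\|\varepsilon-G\Delta\|^2\le2\lambda J(\beta_{\mathsf t})\le\|\varepsilon\|^2/4.$$
Thus $\langle\varepsilon,G\Delta\rangle\ge\|\varepsilon\|^2/2\ge\tau^2n/4$.

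Suppose $\|\Delta\|\le a$ for a constant $a\le1$. By (17), $\Delta/a\in A_j$ with $j=Ca^{-2/\alpha}n$. Then (16) gives $\langle\varepsilon,G\Delta\rangle\le Ca^{1-1/\alpha}n$, a contradiction for small $a$.

So $\|\Delta\|\ge c$, and (20) yields $\Omega(\beta_{\mathsf t})\ge cn^{q\alpha/2}$. With (17) and (19), this proves Theorem 3. ∎

### D.2 Scaling law of the student

For each dyadic $\sigma$ above,
$$\frac{\sigma^2}{V(\sigma)}=Cn^{-q\alpha/2}\sigma^{2-q(1+\alpha)}\le Cn^{-\gamma}.$$
If $q(1+\alpha)\le2$, this follows from $\sigma\le2C_3$ and $\gamma=q\alpha/2$. Otherwise it follows from $\sigma\ge n^{-\gamma/2}$ and $\gamma=\alpha/(1+\alpha)$. Hence $\theta\le Cn^{-\gamma}$.

We have $\bar\sigma=\Theta(1)$, and the integral in (4) is at most $C\delta^{1-1/\alpha}+\delta\sqrt{\log n}$. So (4) holds for
$$\delta^2=C\big(n^{-\alpha/(1+\alpha)}+\ell\theta\big).$$
Apply Theorem 2, with $D+1$ in place of $D$, to each of the $O(\log n)$ values of $\sigma$. By (20), we get $\mathcal R(\beta_{\mathsf s})\le C\ell n^{-\gamma}$ whenever $\hat\sigma>C_4n^{-\gamma/2}$.

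If instead $\hat\sigma\le C_4n^{-\gamma/2}$, then (15) holds with $\delta=Cn^{-\gamma/2}$ by Cauchy–Schwarz. Section B.2 gives the same conclusion.

Finally, suppose $\lambda\le c_1n^{1-q\alpha/2}$. By Theorem 3, only values $\sigma\ge c$ occur, and for these $\theta\le Cn^{-q\alpha/2}$. Then $\ell\theta\le Cn^{-\gamma}$. This is immediate for $q<1$, and for $q=1$ it follows from $\alpha/2>\alpha/(1+\alpha)$. This proves Theorem 4. ∎

## E Proof of Theorem 5: Optimality

**Part 1.** Multiply the points of Lemma 2 by $j^{-\alpha/2}$. This gives at least $e^j$ targets in $\mathcal K$, with mutual distances between $cj^{-\alpha/2}$ and $2j^{-\alpha/2}$. The Kullback–Leibler divergence between the corresponding laws of $(G,y)$ is at most $2nj^{-\alpha}/\tau^2$. For $j=Cn^{1/(1+\alpha)}$ this is at most $j/4$, and Fano's inequality proves the claim.

**Part 2.** Write $\beta=(b,\beta')\in\mathbb R\times\mathbb R^{d-1}$ and $G=(g,G')$. Let $\Sigma=\operatorname{diag}(k^{-\alpha})_{k<d}$, with $d$ large as in Section 5.1. For a small constant $c_3$, define
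$$h^2=c_3n^{-q\alpha/2},\qquad\Omega(\beta)=|b/h|^q+\|\Sigma^{-1/2}\beta'\|^q.$$
This is a $q$-cost. Its unit ball contains the kernel ellipsoid and is contained in the product of $[-h,h]$ with that ellipsoid. So Assumption 1 holds with constants independent of $n$.

Consider the two targets $(\pm h,0)\in\mathcal K$, for which $y=\varepsilon\pm hg$. Let
$$A=(G'\Sigma G'^{\mathsf T})^{-1},\qquad Q(x)=x^{\mathsf T}Ax.$$
Then $Q(x)$ is the least value of $\|\Sigma^{-1/2}\beta'\|^2$ subject to $G'\beta'=x$. Thus the teacher's first coordinate minimizes
$$\Phi(b)=|b/h|^q+Q(y-bg)^{q/2}.$$

Each of $g$ and $y$ is a centered isotropic Gaussian vector, independent of $G'$, with variance of order one. Apply Lemma 3 and Theorem 3 to the kernel norm, with target zero and with these vectors as noise. With probability $1-o(1)$,
$$\|A\|_{\rm op}\le Cn^{\alpha-1},\qquad Q(g)=\Theta(n^\alpha),\qquad Q(y)=\Theta(n^\alpha),$$
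where the constants do not depend on $c_3$.

Set
$$b_0=\frac{y^{\mathsf T}Ag}{Q(g)}=\pm h+\frac{\varepsilon^{\mathsf T}Ag}{Q(g)}.$$
Given $G$, the last term is centered Gaussian with variance at most $\tau^2\|A\|_{\rm op}/Q(g)\le C/n$. Since $q\alpha/2<1$, we have $h\sqrt n\to\infty$. Hence $|b_0|\le2h$ with probability $1-o(1)$.

On these events, use the identity
$$Q(y-bg)=Q(y)+Q(g)(b^2-2bb_0).$$
If $|b|>4h$, it gives $\Phi(b)>\Phi(0)$. If $0<|b|\le4h$, it gives $Q(y-bg)\ge Q(y)(1-C|b|h)$. Therefore
$$\Phi(b)-\Phi(0)\ge|b/h|^q-Cn^{q\alpha/2}|b|h\ge|b/h|\big(\tfrac14-Cc_3\big)>0$$
for small $c_3$.

So, under either target and with probability $1-o(1)$, the teacher equals
$$\beta^\sharp=\big(0,\ \Sigma G'^{\mathsf T}Ay\big).$$
Under both targets, $y\sim\mathcal N(0,(\tau^2+h^2)I_n)$ independently of $G'$. Hence $\beta^\sharp$ has the same law under both.

The open balls of radius $h$ around the two targets are disjoint. For one of the two targets, any given randomized function of the teacher therefore has error at least $h^2=c_3n^{-q\alpha/2}$ with probability at least $1/2-o(1)$. ∎
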